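# Half the Gap Is Cheap: The Training-Run Complexity of Combinatorial Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Training samples interact, and domain averages explain only part of their interactions. If the unexplained part has operator norm $\delta$, the Mixture-then-Select rule of Zhang, Wang and Li chooses $m$ of $N$ samples within $\delta m$ of the optimal utility, provided it identifies the optimal mixture. We determine, up to logarithmic factors, how many training runs *any* method needs to reach a gap of $c\,\delta m$. The answer has a sharp threshold at $c=1/2$. Above it, $O(N)$ runs suffice for any fixed number of domains, even with interactions of every order. Below it, pairwise utilities require $\tilde\Theta(Nm)$ runs and general utilities require exponentially many. The pairwise lower bound is unconditional. It allows full adaptivity, exact answers, unlimited computation and arbitrary linear measurements of the utility. In particular, exact Shapley, Banzhaf or leave-one-out scores must be recomputed $\Omega(m)$ times to cross the threshold.

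## 1 Introduction

Once the domain mixture has been optimized, how much more can be gained by choosing individual samples, and at what cost? Zhang, Wang and Li (2026) give this question a precise setting. They split pairwise interactions into domain averages and a residual. Their algorithm, Mixture-then-Select (MtS), chooses domain counts and fills them by singleton value. For an exactly pairwise utility with residual norm $\delta$, and assuming that the optimal mixture is found, their argument bounds the loss by $\delta m$.

Their lower bound concerns two-stage rules only. It leaves open whether a method that probes the utility adaptively could recover most of the loss at similar cost. A full solution of the pairwise problem certainly follows from measuring all $\binom N2$ pairs. The question is what lies between $N$ and $N^2$ runs.

We show that there is a single sharp transition. For a fixed number of domains, and for large $m$ and $N/m$, the number of runs needed for a gap of $c\,\delta m$ is as follows.

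| Utility | $c>1/2$ | $0<c<1/2$ |
|---|---|---|
| Pairwise interactions | $\tilde\Theta(N)$ | $\tilde\Theta(Nm)$ |
| Interactions of all orders | $\tilde\Theta(N)$ | $e^{\Omega(m)}$ |

When a small constant fraction of the pool is selected, crossing the threshold therefore costs $\Theta(N^2)$ runs, the same order as measuring every pair.

There are three contributions. **(i) Lower bound.** Our main result is that $\Omega(Nm)$ adaptive linear measurements are necessary for every $c<1/2$. **(ii) Algorithms.** We match it up to a logarithm, and we reach every $c>1/2$ with $O(N)$ runs without assuming that the optimal mixture can be identified. **(iii) Attribution.** We deduce a limit on every attribution method that is linear in the utility.

## 2 Related work

| Work | Problem | Result |
|---|---|---|
| Zhang et al. (2026) | Pairwise data selection | Gap $\delta m$; lower bound for two-stage rules |
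| Plevrakis et al. (2024) | Max-cut, nonnegative weights | $(1-\varepsilon)$-approximation from $\tilde O(N)$ values |
| Rashtchian et al. (2021) | Planted $k$-clique, $k=o(\sqrt N)$ | $\tilde\Omega(N^2/k^4)$ bounded-integer linear queries |
| Kacham and Woodruff (2023) | Recovering a spectral outlier | Lower bound on adaptive *rounds* |
| This paper | Data selection | Sharp threshold for the *total* number of runs |

**Value queries.** For quadratic functions with interactions of one sign, such as graph cuts, sparsification gives near-optimal solutions from nearly linearly many queries (Plevrakis et al., 2024). Data selection involves both redundancy and complementarity, and our lower bound shows that this changes the picture. Our exponential bound for higher orders is a standard hidden-set argument in the style of Feige et al. (2011).

**Matrix query complexity.** Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound how quickly adaptive queries find a planted spike. Their spikes are spectral outliers, which power iteration finds with nearly linearly many scalar measurements. We need a spike that stays hidden from quadratically many.

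**Planted models.** Our hard block is a sparse hidden-direction model (Diakonikolas et al., 2017; Mao and Wein, 2021). The idea of planting at the spectral edge comes from Bandeira et al. (2020). The Hermite calculation in Appendix A.7 is a standard low-degree calculation (Kunisky et al., 2019; Mao and Wein, 2021). Such calculations do not by themselves constrain adaptive algorithms with unlimited computation, and most of our proof supplies that step. It uses the covering method of nonlinear large deviations (Chatterjee and Dembo, 2016; Cook and Dembo, 2020).

## 3 The cost of combinatorial data selection

### 3.1 Utilities and training runs

**The selection problem.** The pool $[N]$ has a known partition into at most $T$ domains. The *mixture* $\mathbf n(S)$ lists the number of elements of $S$ in each domain. A *training run* returns the exact utility $u(S)$ of one chosen subset. An algorithm may be adaptive and randomized, knows $\delta>0$, and outputs a set $\hat S$ of size $m$. Its *gap* is
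$$\max_{|S|=m}u(S)-\mathbb E\,u(\hat S).$$

**Pairwise utilities.** Let
$$u(S)=\sum_{j\in S}v_j+\tfrac12\mathbf 1_S^\top\Phi\mathbf 1_S,$$
where $\Phi$ is symmetric with zero diagonal. Form $\bar\Phi$ by replacing each off-diagonal entry with the mean off-diagonal entry of its domain block. The residual is $R=\Phi-\bar\Phi$. The class $\mathcal P(\delta)$ consists of the utilities with $\|R\|\le\delta$ in operator norm. In the notation of Zhang et al., one may take $\delta=(\beta^{\rm cent}_{w,\rm op}+\delta_{\rm op})v_{\max}$.

**Interactions of all orders.** For a set function $f$, put $\nabla f(S)_j=f(S\cup j)-f(S\setminus j)$. Let $\nabla^2f(S)$ be the matrix obtained by applying this difference twice; its diagonal is zero. The class $\mathcal H(\delta)$ consists of the utilities
$$u(S)=g(\mathbf n(S))+f(S),\qquad f(\emptyset)=0,\qquad \|\nabla^2f(S)\|\le\delta\ \text{ for all }S, \tag{1}$$
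where $g$ is known and $f$ is unknown.

A utility in $\mathcal P(\delta)$ has this form with $\nabla^2 f=R$. Its term $g$ is determined by the singleton runs and at most $T(T+1)/2$ runs on domains and unions of two domains. Given $g$, one *sweep* of $N+1$ runs yields $\nabla f(S)$.

### 3.2 The Sweep-then-Select algorithm

Put $v_j=f(\{j\})$. Let $\operatorname{Top}(\mathbf n)$ be the largest sum of these values over sets with mixture $\mathbf n$, and define the *excess*
$$\operatorname{ex}(S)=f(S)-\operatorname{Top}(\mathbf n(S)).$$
The operation $\operatorname{Repair}(S,\mathbf n)$ changes the mixture of $S$ to $\mathbf n$. In each domain, it adds the highest-valued missing samples or removes the lowest-valued selected ones.

For $z\in[0,1]^N$, write $X\sim z$ for a set containing each $j$ independently with probability $z_j$. Let $\mathcal Z(\mathbf a)$ be the polytope of such $z$ with domain sums $\mathbf a$.

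**Algorithm 1: Sweep-then-Select**, with accuracy $\varepsilon\in(0,1)$ and $t=\lceil4/\varepsilon^2\rceil$.

1. Measure every $v_j$. Among feasible mixtures of size $m$, choose a maximal set $\mathcal N$ with pairwise $\ell_1$ distances above $\varepsilon^2m$. Let $\mathbf a(\mathbf n)$ be a point of $\mathcal N$ nearest to $\mathbf n$.
2. For each $\mathbf a\in\mathcal N$, start at the minimum-norm point $z$ of $\mathcal Z(\mathbf a)$. Repeat $t$ times: draw $X\sim z$, make a sweep, and set
$$z\leftarrow\operatorname{Proj}_{\mathcal Z(\mathbf a)}\Big(z+\frac{\nabla f(X)-\delta z}{\delta(2+\sqrt t)}\Big).$$
Let $\bar z$ be the average of these $t$ iterates. Draw $X\sim\bar z$, set $X_{\mathbf a}=\operatorname{Repair}(X,\mathbf a)$, and measure $\operatorname{ex}(X_{\mathbf a})$.
3. Choose $\hat{\mathbf n}$ to maximize $g(\mathbf n)+\operatorname{Top}(\mathbf n)+\operatorname{ex}(X_{\mathbf a(\mathbf n)})$ over feasible mixtures of size $m$.
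4. Return $\operatorname{Repair}(X_{\mathbf a(\hat{\mathbf n})},\hat{\mathbf n})$.

The shift $-\delta z$ is the classical diagonal convexification of Hammer and Rubin (1970).

### 3.3 Approximation guarantees and lower bounds

Let $Q_{\rm pair}(c)$ be the least number of runs that guarantees a gap of at most $c\,\delta m$ on $\mathcal P(\delta)$, for every partition into at most $T$ domains. Define $Q_{\rm all}(c)$ in the same way for $\mathcal H(\delta)$.

**Theorem 1 (Sharp Threshold).** *Fix $T\ge1$ and $c>0$ with $c\ne1/2$. There is a constant $C=C(c,T)$ such that the following holds whenever $m\ge C$ and $Cm\le N\le e^m$.*

*(a) If $c>1/2$, both $Q_{\rm pair}(c)$ and $Q_{\rm all}(c)$ lie between $N/(C\log N)$ and $CN$.*

*(b) If $c<1/2$, then*
$$\frac{Nm}{C}\le Q_{\rm pair}(c)\le CNm\log\frac Nm,\qquad Q_{\rm all}(c)\ge e^{m/C}.$$

The next two theorems locate the threshold. The remaining bounds are short and appear in Appendix A.9.

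**Theorem 2 (Half the Gap from Linearly Many Runs).** *On $\mathcal H(\delta)$, Algorithm 1 uses $O\big(\varepsilon^{-2}(3/\varepsilon^2)^TN\big)$ runs and has gap at most*
$$\Big(\tfrac12+3\varepsilon+(4T/m)^{1/4}\Big)\delta m .$$

Our lower bound holds against a stronger oracle. A *linear probe* returns $\sum_S a_Su(S)$ exactly, for any real coefficients $a_S$ chosen by the algorithm.

**Theorem 3 (Matching Lower Bound).** *For every $c<1/2$ there is $C$ such that, when $m\ge C$ and $Cm\le N\le e^m$, every algorithm with gap at most $c\,\delta m$ on $\mathcal P(\delta)$ needs at least $Nm/C$ linear probes. This holds with one domain, and also with two domains and no within-domain interactions. It remains true for monotone utilities with equal, known singleton values.*

Shapley values, Banzhaf values, leave-one-out scores and least-squares datamodel coefficients are all linear in $u$. Call a batch of at most $N+1$ linear probes an *attribution round*. It can supply any one of these score vectors, on any sub-pool and conditional on any previously selected samples. The theorems and the sweep-based algorithm of Appendix A.9 give the following.

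**Corollary 4 (Attribution Rounds).** *In the range of Theorem 1, for pairwise utilities, $O(1)$ attribution rounds suffice when $c>1/2$. When $0<c<1/2$, $\Omega(m)$ rounds are necessary and $O(m\log(N/m))$ suffice.*

## 4 Analysis of mechanism

**Why half the gap is cheap.** Subtracting $\delta|z|^2/2$ from the expected utility $\mathbb E_{X\sim z}f(X)$ makes it concave. The subtraction costs at most $\delta m/2$, and a constant number of sweeps nearly maximizes the resulting function.

**Why the other half is expensive.** We divide the pool into $\Theta(N/m)$ blocks with Gaussian interactions. One block contains $m$ samples whose joint interaction is almost $\delta m/2$, the largest value that the operator norm permits. Recognizing that block requires $\Omega(m^2)$ units of measurement, even when probes are spread across blocks.

**Reaching the spectral edge.** Adding a spike of nearly the full operator norm to independent noise would create an easily detected outlier. We instead *replace* the noise in a hidden direction by a sparse signal with the same first two moments. The signal then nearly attains the operator norm without producing an outlier.

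**Handling adaptivity.** We regard the probability of an algorithm's behavior as a function $p(r)$ of the signal strength. A large-deviation bound shows that $p$ has size at most $e^{o(m)}$ on a complex neighborhood of fixed width. Its Taylor coefficients of orders $1$ through $\Theta(m)$ contribute only $o(1)$. The Schwarz lemma then makes the remaining terms negligible.

**Where the results do not apply.** The bounds are worst-case, and we do not optimize their constants. The upper bounds assume exact runs. The algorithm below the threshold uses large training sets and exhaustive computation. Attribution methods that inspect model internals need not be linear probes.

## 5 Conclusion

Under a spectral bound on residual interactions, a gap of $\delta m/2$ is the limit of data selection at nearly linear cost. Any fixed improvement multiplies the required number of training runs by the selection size, up to logarithms. The critical value $c=1/2$ and the optimal dependence on the number of domains remain open.

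### Reproducibility statement

The results are theoretical. Appendix A contains all proofs and states the external results they use.

## A Theory and proofs

### A.1 Notation and cited results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Besides the inequalities of Hoeffding, Bernstein, Pinsker and Doob, we use four results.

**(F1)** If $X\in[0,1]^d$ has independent coordinates and $\phi$ is convex and 1-Lipschitz, then $\Pr(\phi(X)>\mathbb E\phi(X)+t)\le e^{-t^2/2}$ (Boucheron et al., Theorem 6.10).

**(F2)** Let $X$ have independent, centered, bounded coordinates of variance one. With probability at least $1-2e^{-t}$,
$$|X^\top DX-\operatorname{tr}D|\le C(\|D\|_F\sqrt t+\|D\|t).$$
If $D\succeq0$ and $0\le\theta\le1/(C\|D\|)$, then $\mathbb Ee^{\theta X^\top DX}\le e^{C\theta\operatorname{tr}D}$. Here $C$ depends only on the coordinate bound (Rudelson and Vershynin; the second form follows by Gaussian linearization).

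**(F3)** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek).

**(F4)** Let $h$ be concave with $\beta$-Lipschitz gradient on a compact convex set where $|z|^2\le2D^2$. Run projected gradient ascent from the minimum-norm point, using unbiased gradients of variance at most $s^2$ and step $(\beta+s\sqrt{t/2}/D)^{-1}$. The average of $t$ iterates has expected error at most $Ds\sqrt{2/t}+\beta D^2/t$ (Bubeck, Theorem 6.3).

### A.2 Proof of Theorem 2 (linearly many runs)

Let $F(z)=\mathbb E_{X\sim z}f(X)$. By multilinearity, $\nabla F(z)=\mathbb E\nabla f(X)$ and $\nabla^2F(z)=\mathbb E\nabla^2f(X)$. Hence $\nabla F$ is $\delta$-Lipschitz, and $\nabla F(0)=v$.

**Cost of repair.** For any $S$ and any feasible mixture $\mathbf n$ of size $m$,
$$\operatorname{ex}(\operatorname{Repair}(S,\mathbf n))\ge\operatorname{ex}(S)-\delta\sqrt{\max\{|S|,m\}\,\|\mathbf n(S)-\mathbf n\|_1}. \tag{2}$$
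To see this, write
$$\operatorname{ex}(S)=\big[F(\mathbf 1_S)-v^\top\mathbf 1_S\big]-\big[\operatorname{Top}(\mathbf n(S))-v^\top\mathbf 1_S\big].$$
The function $F(z)-v^\top z$ has gradient norm at most $\delta|z|$, which bounds the change in the first bracket.

The second bracket never increases during repair. If $S$ has $j$ samples in a domain, the best missing value is at least the $(j+1)$st largest there. Similarly, the worst selected value is at most the $j$th largest. This proves (2).

**Optimization at a net point.** Let $S^*$ be optimal, let $\mathbf a=\mathbf a(\mathbf n(S^*))$, and let $S'=\operatorname{Repair}(S^*,\mathbf a)$. By (2), $\operatorname{ex}(S')\ge\operatorname{ex}(S^*)-\varepsilon\delta m$.

The function $h(z)=F(z)-\delta|z|^2/2$ is concave with $2\delta$-Lipschitz gradient. The gradient estimate in Step 2 is unbiased, with variance at most $\delta^2\mathbb E|\mathbf 1_X-z|^2\le\delta^2m$. Applying (F4) with $D^2=m/2$ gives
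$$\mathbb EF(\bar z)\ge\mathbb Eh(\bar z)\ge h(\mathbf 1_{S'})-\varepsilon\delta m=f(S')-(\tfrac12+\varepsilon)\delta m.$$

**Rounding.** The function $\operatorname{Top}$ is a sum of concave functions of the domain counts. For $X\sim\bar z$, Jensen's inequality therefore gives $\mathbb E\operatorname{ex}(X)\ge\mathbb EF(\bar z)-\operatorname{Top}(\mathbf a)$.

We also have $\mathbb E\max\{|X|,m\}\le2m$ and $\mathbb E\|\mathbf n(X)-\mathbf a\|_1\le\sqrt{Tm}$. By (2) and Cauchy–Schwarz,
$$\mathbb E\operatorname{ex}(X_{\mathbf a})\ge\operatorname{ex}(S^*)-\big(\tfrac12+2\varepsilon+(4T/m)^{1/4}\big)\delta m.$$

The maximum in Step 3 is at least the score of $\mathbf n(S^*)$, and Step 4 loses at most $\varepsilon\delta m$ by (2). This proves the gap bound. A volume argument gives $|\mathcal N|\le(3/\varepsilon^2)^T$, which gives the run count. ∎

### A.3 The hidden block

Fix an integer $q\ge2$ and $\rho\in(0,1)$. Let $k\to\infty$, and put $d=qk$ and $n=q^2k$. Through Appendix A.7, constants depend only on $q$ and $\rho$, and $C$ may change between occurrences.

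**The prior.** Let $\nu_p$ be the Bernoulli($p$) law, standardized to mean zero and variance one. Write $w=(\xi,y)\in\mathbb R^d\times\mathbb R^n$ and $x=\xi/\sqrt d$, and let
$$\pi^\circ=\nu_{1/q}^{\otimes d}\otimes\nu_{1/q^2}^{\otimes n}.$$
Let $\pi$ be $\pi^\circ$ conditioned on $\xi$ having exactly $k$ positive coordinates. Since $k$ is the binomial mode, $\pi\le(d+1)\pi^\circ$. Under $\pi$, the vectors $x$ and $y$ are independent, $|x|=1$, and $x\perp\mathbf 1$.

**The planted matrix.** For $r\in[0,\rho]$, draw $w\sim\pi$ and an independent $n\times d$ standard Gaussian matrix $Z$. Set
$$G=Z(I-xx^\top)+\big(ry+\sqrt{1-r^2}\,Zx\big)x^\top. \tag{3}$$
Write $\mathsf N(\cdot\,;\mu,\Sigma)$ for the Gaussian density. By symmetry of the bivariate normal density, the law (3) has density
$$\mathcal L_r(G)=\mathbb E_\pi\frac{\mathsf N(y;rGx,(1-r^2)I)}{\mathsf N(y;0,I)} \tag{4}$$
with respect to the standard Gaussian law.

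**Adaptive probes.** Consider independent $n\times d$ matrices $G_1,\dots,G_B$, and fix an index $b$. Under $\mathbb P_r$, the matrix $G=G_b$ has law (3) and the others are standard Gaussian.

A deterministic algorithm makes $L\le Bnd$ linear measurements of the whole collection. By Gram–Schmidt, we may assume that its directions $O_1,\dots,O_L$ are orthonormal. Under $\mathbb P_0$ the answers are then independent standard Gaussians.

Using independent Brownian bridges, reveal answer $j$ as the increment of a Brownian motion $\omega$ over $[j-1,j]$. Let $\mathcal F_s$ be its filtration, and let $O_j^b$ be the component of $O_j$ in block $b$. Gaussian conditioning gives, under $\mathbb P_0$,
$$G\mid\mathcal F_s\sim\mathsf N(M_s,I-P_s),$$
where
$$M_s=\int_0^sO^b_{\lceil t\rceil}\,d\omega_t,\qquad P_s=\int_0^sO^b_{\lceil t\rceil}\otimes O^b_{\lceil t\rceil}\,dt .$$
Here $0\preceq P_s\preceq I$ acts on $\mathbb R^{n\times d}$. We call $\operatorname{tr}P_L$ the *effort* spent on block $b$. The efforts of all blocks sum to $L$.

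Fix a positive sequence $\Lambda=o(n^2)$. Let $\sigma$ be the first time that $\operatorname{tr}P_s=\Lambda$, or $L$ if there is no such time.

**Theorem 5 (Hidden Block).** *Uniformly over $B$, $L$, $b$ and the algorithm,*
$$\sup_{\mathcal E\in\mathcal F_\sigma}|\mathbb P_\rho(\mathcal E)-\mathbb P_0(\mathcal E)|\to0 .$$

All $o(\cdot)$ terms in its proof are uniform in these objects and in $r\in[0,\rho]$.

**The conditional likelihood.** For a pair $(M,P)$, define the $n\times n$ matrix $K_x$ by
$$a'^\top K_xa=\langle a'x^\top,P(ax^\top)\rangle .$$
Put
$$\bar K=\mathbb E_{\pi^\circ}K_x=\frac1d\sum_{j=1}^dK_{e_j},\qquad A=\frac M{\sqrt d},\qquad \mu=Mx=A\xi .$$
Then $0\preceq K_x\preceq|x|^2I$, $0\preceq\bar K\preceq I$, and $\operatorname{tr}\bar K=\operatorname{tr}P/d$.

For unit $x$, the posterior law of $Gx$ is $\mathsf N(\mu,I-K_x)$. Thus the conditional expectation $\ell^r(w)$ of the ratio inside (4) satisfies
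$$\log\ell^r(w)=\tfrac12\log\det W_x+\tfrac12|y|^2-\tfrac12(y-r\mu)^\top W_x(y-r\mu), \tag{5}$$
where $W_x=(I-r^2K_x)^{-1}$.

Write $\ell_s^r$ for its value at $(M_s,P_s)$. For each $w$ in the support of $\pi$, this is a continuous $\mathbb P_0$-martingale that starts at 1 and is bounded by $e^{Cn}$. For $\mathcal E\in\mathcal F_\sigma$,
$$\mathbb P_r(\mathcal E)=\mathbb E_{\mathbb P_0\otimes\pi}[\mathbf 1_{\mathcal E}\,\ell^r_\sigma]. \tag{6}$$

### A.4 Typical transcripts

Define
$$\Gamma_1=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}0&0\\0&AA^\top-\bar K\end{pmatrix},$$
and the constants
$$C_0=(\sqrt q+3)^2,\qquad c_1=4q^{-2}(1-q^{-2}),\qquad \alpha=\frac{c_1}{4C_0}.$$
For a constant $\eta>0$ chosen below, call $(M,P)$ *good* if:

1. $\operatorname{tr}P\le\Lambda$ and $\|M\|_F^2\le2\Lambda+4n$;
2. $\|\Gamma_1\|+\|\Gamma_2\|\le C_0-1$;
3. $\|(\Gamma_1)_{JJ}\|+\|(\Gamma_2)_{JJ}\|\le\alpha$ for every index set $J$ with $|J|\le\eta n$.

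A good pair satisfies $\|A\|\le C$ and $\|A\|_F^2+\operatorname{tr}\bar K=o(n)$.

The *grid times* are the first times at which $\operatorname{tr}P_s$ reaches the multiples of $n^{-6}$ in $[0,\Lambda]$, capped at $\sigma$. There are at most $n^9$ of them.

**Lemma 6.** *There are constants $\eta,c_2>0$ and an event $\mathcal A$ with $\mathbb P_0(\mathcal A^c)\le e^{-c_2n}$ on which the following holds for all $s\le\sigma$. The pair $(M_s,P_s)$ is good, and $\log\ell^r_s(w)$ is within 1 of its value at the preceding grid time, for all $r$ and $w$.*

*Proof.* **Condition 1.** For a fixed matrix $\Xi$, the process $\exp(\langle\Xi,M_s\rangle-\frac12\langle\Xi,P_s\Xi\rangle)$ is a martingale. Averaging over a standard Gaussian $\Xi$ gives the mean-one martingale
$$\det(I+P_s)^{-1/2}\exp\big(\tfrac12\langle M_s,(I+P_s)^{-1}M_s\rangle\big)\ge\exp\big(\tfrac14\|M_s\|_F^2-\tfrac12\operatorname{tr}P_s\big).$$
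By Doob's inequality, it exceeds $e^n$ at some time with probability at most $e^{-n}$.

**Conditions 2 and 3.** Let $\Gamma_1(G)$ and $\Gamma_2(G)$ be the matrices obtained with $A=G/\sqrt d$ and $\bar K=I$. Their conditional expectations given $\mathcal F_s$ are the matrices $\Gamma_1,\Gamma_2$ at time $s$, because
$$\mathbb E[GG^\top/d\mid\mathcal F_s]=AA^\top+I-\bar K .$$
Let $N_2(G)$ and $N_3(G)$ be the left sides of conditions 2 and 3 for these matrices, the latter maximized over $J$.

By (F3), $N_2(G)\le C_0-2$ except with probability $e^{-d/2}$.

For a fixed unit vector $(w_1,w_2)$, the quadratic form of $\Gamma_1(G)$ is centered Gaussian with variance at most $1/d$. That of $\Gamma_2(G)$ has the law of $|w_2|^2(\chi_d^2/d-1)$. Each exceeds $\alpha/8$ in absolute value with probability $e^{-\Omega(n)}$.

The union of $1/4$-nets over all supports of size $\lfloor\eta n\rfloor$ has at most $\binom{n+d}{\lfloor\eta n\rfloor}9^{\eta n}$ points. For small $\eta$, a union bound gives $N_3(G)\le\alpha/2$ except with probability $e^{-\Omega(n)}$.

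Consequently,
$$X=(N_2(G)-C_0+2)_++(N_3(G)-\alpha/2)_+$$
is nonzero with probability $e^{-\Omega(n)}$. Its second moment is bounded, so $\mathbb EX=e^{-\Omega(n)}$. By Doob's inequality, $\mathbb E[X\mid\mathcal F_s]\le\alpha/2$ for all $s$, except with probability $e^{-\Omega(n)}$. Jensen's inequality then gives conditions 2 and 3.

**Grid approximation.** Between successive grid times, and between the last one and $\sigma$, the operator $P_s$ changes by at most $n^{-6}$ in trace norm. Each entry of $M_s$ accumulates quadratic variation at most $n^{-6}$. It therefore moves by more than $n^{-2}$ with probability at most $2e^{-n^2/2}$.

After a union bound, $M_s$ moves by at most $1/n$ in Frobenius norm on every such interval. Since $|y|+|\mu|\le C\sqrt n$ and $\|W_x\|\le C$, the expression (5) changes by $o(1)$. ∎

### A.5 Large deviations of the likelihood

Markov's inequality suggests that a likelihood ratio exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. The key step is a strict improvement of this exponent.

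**Lemma 7.** *For every sufficiently small constant $\kappa>0$, every good pair, and $0\le\lambda\le\kappa n$,*
$$\pi(\log\ell^r\ge\lambda)\le\exp\big(-(1+\alpha/2)\lambda+o(n)\big).$$

*Proof.* The constants $C$ in this proof do not depend on $\kappa$. Put
$$\bar W=(I-r^2\bar K)^{-1},\qquad \Sigma=I+r\Gamma_1+r^2\Gamma_2 .$$
By the Schur complement formula, $\Sigma$ is positive definite and
$$w^\top\Sigma^{-1}w=|\xi|^2+(y-rA\xi)^\top\bar W(y-rA\xi).$$
In particular, $\|\Sigma^{-1}\|\le C$. We compare (5) with the quadratic form
$$\Psi(w)=\tfrac12w^\top(I-\Sigma^{-1})w=\tfrac12|y|^2-\tfrac12(y-r\mu)^\top\bar W(y-r\mu).$$

**Step 1 (three estimates for $x$).** By (F1), a convex $D$-Lipschitz function of $x$ exceeds its $\pi^\circ$-mean by more than $CD\sqrt{\lambda/n}$ with probability at most $e^{-2\lambda}$. We apply this three times.

First, $|Mx|$ is $C\sqrt n$-Lipschitz and has mean at most $\|A\|_F=o(\sqrt n)$. This gives
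$$|\mu|^2\le C\lambda+o(n). \tag{7}$$

Second, $\|K_x\|_F^{1/2}$ is the Schatten 4-norm of the map $a\mapsto P^{1/2}(ax^\top)$. It is therefore a seminorm in $x$, bounded by $n^{1/4}|x|$. Its fourth moment is at most $\mathbb E[|x|^2\operatorname{tr}K_x]\le C\operatorname{tr}\bar K=o(n)$. This gives
$$\|K_x\|_F^2\le C\lambda^2/n+o(n)\le C\kappa\lambda+o(n). \tag{8}$$

Third, let $\Pi$ project onto the eigenvectors of $\bar K$ with eigenvalue above $\sqrt\kappa$. Its rank is $o(n)$. For unit $a,a'$, the function $a'^\top K_xa$ is a quadratic form in $x$ whose matrix has norm at most 1. Thus
$$\phi(x)=\|(K_x-\bar K)\Pi\|+|x|^2$$
is a supremum of convex functions. It is $C$-Lipschitz on the convex hull of the support.

To bound its mean, fix a unit vector $a$ and write $(K_xa)_i=x^\top E_ix$, where $(E_i)_{j'j}=\langle e_ie_{j'}^\top,P(ae_j^\top)\rangle$. Then
$$\sum_i\|E_i\|_F^2=\sum_j\|P(ae_j^\top)\|_F^2\le d.$$
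Since $\operatorname{Var}(x^\top E_ix)\le C\|E_i\|_F^2/d^2$, we obtain $\mathbb E|(K_x-\bar K)a|^2\le C/d$. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\phi=1+o(1)$.

For unit $x$ outside the exceptional set, it follows that $\|(K_x-\bar K)\Pi\|\le C\sqrt\kappa$. On the complementary subspace, $K_x\succeq0$ and $\bar K\preceq\sqrt\kappa I$. Therefore
$$K_x\succeq\bar K-C\sqrt\kappa\,I. \tag{9}$$
Under $\pi$, the estimates (7)–(9) fail with total probability at most $3(d+1)e^{-2\lambda}$.

**Step 2 (comparison with $\Psi$).** Fix $x$ satisfying (7)–(9), and let
$$\Delta=W_x-\bar W=r^2W_x(K_x-\bar K)\bar W .$$
By (8), $\|\Delta\|_F^2\le C\kappa\lambda+o(n)$. Since inversion reverses the positive definite order, (9) gives $\Delta\succeq-C\sqrt\kappa I$.

Form $\Delta'$ by lowering every eigenvalue of $\Delta$ above $\sqrt\kappa$ to $\sqrt\kappa$. Then $\Delta'\preceq\Delta$, $\|\Delta'\|_F\le\|\Delta\|_F$ and $\|\Delta'\|\le C\sqrt\kappa$. Moreover,
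$$\operatorname{tr}(\Delta-\Delta')\le\|\Delta\|_F^2/\sqrt\kappa\le C\sqrt\kappa\lambda+o(n).$$
Since $\log\det W_x\le\operatorname{tr}(W_x-I)=\operatorname{tr}\Delta+o(n)$, formula (5) yields
$$2(\log\ell^r-\Psi)\le\operatorname{tr}\Delta'-(y-r\mu)^\top\Delta'(y-r\mu)+C\sqrt\kappa\lambda+o(n).$$

Apply (F2) and Hoeffding's inequality to $y$. Except with probability $4e^{-2\lambda}$, the first two terms on the right total at most
$$C\big(\|\Delta'\|_F\sqrt\lambda+\|\Delta'\|(\lambda+|\mu|\sqrt\lambda+|\mu|^2)\big)\le C\sqrt\kappa\lambda+o(n).$$
Thus, outside a set of $\pi$-measure at most $e^{-2\lambda+o(n)}$,
$$\log\ell^r\le\Psi+C\sqrt\kappa\lambda+o(n). \tag{10}$$

**Step 3 (entropy dominates $\Psi$).** Let $\mathcal B$ be the convex hull of the support of $\pi^\circ$. For $w\in\mathcal B$, let $\mathcal I(w)=\sum_i\mathcal I_i(w_i)$ be the relative entropy, with respect to $\pi^\circ$, of the product law on this support with mean $w$.

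Pinsker's inequality gives $\mathcal I_i(t)\ge c_1t^2/2$. Taylor expansion gives $\mathcal I_i(t)\ge(1-\alpha)t^2/2$ for $|t|\le t_0$, where $t_0>0$ is a constant. With $J=\{i:|w_i|>t_0\}$, we therefore have
$$2\mathcal I(w)\ge(1-\alpha)|w_{J^c}|^2+c_1|w_J|^2.$$

Suppose that $\mathcal I(w)\le2\kappa n$. For small $\kappa$, this forces $|J|\le\eta n$. Goodness and Cauchy–Schwarz give
$$w^\top\Sigma^{-1}w\ge\frac{|w|^2}{C_0},\qquad w^\top\Sigma^{-1}w\ge\frac{|w_J|^2}{\|\Sigma_{JJ}\|}\ge(1-\alpha)|w_J|^2.$$
(The final bound is trivial if $J$ is empty.) Combining the two bounds with weights $c_1/2$ and $1-c_1/2$ gives
$$2\Psi(w)\le(1-2\alpha)|w_{J^c}|^2+(c_1/2+\alpha)|w_J|^2\le2(1-\alpha)\mathcal I(w).$$
The last step uses $\alpha\le c_1/4\le1/4$. Hence, throughout $\mathcal B$,
$$\mathcal I(w)\ge\min\{2\kappa n,\ \Psi(w)/(1-\alpha)\}. \tag{11}$$

**Step 4 (covering).** The matrix $I-\Sigma^{-1}=\Sigma^{-1}(\Sigma-I)$ has bounded norm. Its squared Frobenius norm is at most $\zeta^3n$, for a positive sequence $\zeta\to0$. Its eigenvectors with eigenvalues above $\zeta$ in absolute value therefore span a space $U$ of dimension at most $\zeta n$.

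Cover the projection of $\mathcal B$ onto $U$ by $(C/\zeta)^{\zeta n}=e^{o(n)}$ balls of radius $\zeta\sqrt n$. Their preimages in $\mathcal B$ are convex sets, and $\Psi$ varies by at most $C\zeta n$ on each.

Let $\mathcal C$ be one of these sets with positive probability, and put $\bar w=\mathbb E_{\pi^\circ}[w\mid\mathcal C]\in\mathcal C$. Superadditivity of relative entropy with respect to a product law gives
$$-\log\pi^\circ(\mathcal C)=\mathrm{KL}\big(\pi^\circ(\cdot\mid\mathcal C)\,\|\,\pi^\circ\big)\ge\mathcal I(\bar w).$$
By (11) and a union bound, for every $\lambda'$,
$$\pi(\Psi\ge\lambda')\le\exp\big(-\min\{2\kappa n,\lambda'/(1-\alpha)\}+o(n)\big).$$

Take $\lambda'=(1-C\sqrt\kappa)\lambda-o(n)$ and use (10). For small $\kappa$, we have $(1-C\sqrt\kappa)/(1-\alpha)\ge1+\alpha/2$, which proves the lemma. ∎

### A.6 Moment bounds

Here and in Appendix A.7, unmarked probabilities and expectations refer to $\mathbb P_0\otimes\pi$. In particular, $w$ is independent of the transcript. At time $\sigma$, define
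$$Y=\operatorname{tr}K_x+y^\top K_xy+|\mu|^2+|y^\top\mu|.$$

**Lemma 8.** *There is a constant $\theta>0$ such that*
$$\mathbb E(\ell^r_\sigma)^{1+\theta}\le e^{o(n)}\qquad\text{and}\qquad\mathbb Ee^{\theta Y}\le e^{o(n)}.$$

*Proof.* **The likelihood.** Fix $\kappa\le c_2/2$ for which Lemma 7 holds. Apply that lemma at each grid time and use Lemma 6. This gives
$$\Pr\Big(\sup_{s\le\sigma}\log\ell^r_s\ge\lambda\Big)\le e^{-(1+\alpha/2)\lambda+o(n)}\qquad(0\le\lambda\le\kappa n). \tag{12}$$

Let $\tau$ be the first time that $\log\ell^r_s=\kappa n$. By continuity and optional stopping,
$$\mathbb E[\ell^r_\sigma\mathbf 1_{\tau\le\sigma}]=e^{\kappa n}\Pr(\tau\le\sigma)\le e^{-\alpha\kappa n/2+o(n)}.$$
Since $\ell^r_\sigma\le e^{Cn}$, this event contributes at most $e^{o(n)}$ to the $(1+\theta)$th moment when $\theta$ is small. On its complement, $\log\ell^r_\sigma<\kappa n$. Integrating (12) bounds that contribution by $e^{o(n)}$ when $\theta\le\alpha/2$.

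**The variable $Y$.** For small $\theta$, Cauchy–Schwarz, (F2) and Hoeffding's lemma give
$$\mathbb E_ye^{\theta Y}\le2\exp\big(C\theta(\operatorname{tr}K_x+|\mu|^2)\big).$$
On $\mathcal A$, the expression $\operatorname{tr}K_x+|\mu|^2$ is a positive semidefinite quadratic form in $\xi$, with bounded norm and trace $o(n)$. By (F2) and $\pi\le(d+1)\pi^\circ$, the contribution of $\mathcal A$ is at most $e^{o(n)}$.

In general, $\operatorname{tr}K_x\le n$ and $\mu=\mathbb E[G\mid\mathcal F_\sigma]x$. Jensen's inequality gives
$$\mathbb Ee^{2\theta Y}\le2e^{C\theta n}\,\mathbb Ee^{C\theta|Gx|^2}\le2e^{C'\theta n}.$$
By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $\sqrt2\,e^{(C'\theta-c_2)n/2}$. This tends to zero for small $\theta$. ∎

### A.7 Proof of Theorem 5 (hidden block)

Fix $\mathcal E\in\mathcal F_\sigma$.

**Complex signal strengths.** Extend (5) to complex $z$ with $|z|\le(1+\rho)/2$. With $W=(I-z^2K_x)^{-1}$, it becomes
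$$\log\ell^z_\sigma=-\tfrac12\operatorname{tr}\log(I-z^2K_x)+z\,y^\top\mu-\tfrac{z^2}2|\mu|^2-\tfrac{z^2}2(y-z\mu)^\top K_x^{1/2}WK_x^{1/2}(y-z\mu).$$
This is holomorphic in $z$ and bounded in modulus by $CY$. If $r\in[0,\rho]$ and $|z-r|<\beta\le(1-\rho)/4$, Cauchy's estimate gives
$$|\ell^z_\sigma|\le\ell^r_\sigma\,e^{C\beta Y}.$$

Choose a constant $\beta>0$ with $C\beta(1+\theta)\le\theta^2$. By Hölder's inequality and Lemma 8, the right side has expectation at most $e^{o(n)}$. Therefore
$$p(z)=\mathbb E[\mathbf 1_{\mathcal E}\,\ell^z_\sigma]$$
is holomorphic and bounded by $e^{o(n)}$ on the fixed convex domain $\Omega=\{z:\operatorname{dist}(z,[0,\rho])<\beta\}$. By (6), $p(r)=\mathbb P_r(\mathcal E)$ for $r\in[0,\rho]$.

**Low-order coefficients.** Let $H_i$ be the orthonormal Hermite polynomials. Mehler's formula states that, in one dimension,
$$\frac{\mathsf N(y;rt,1-r^2)}{\mathsf N(y;0,1)}=\sum_{i\ge0}r^iH_i(y)H_i(t).$$
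Applied to (4), it gives an orthogonal expansion $\mathcal L_r=\sum_jr^j\mathcal L^{(j)}$ in $L^2(\mathbb P_0)$. The Taylor coefficients of $p$ at zero are thus $p_j=\mathbb E[\mathbf 1_{\mathcal E}\mathcal L^{(j)}]$.

For standard Gaussians $X,X'$ of correlation $s$, we have $\mathbb EH_i(X)H_{i'}(X')=s^i\mathbf 1_{i=i'}$. Applying this to each row of $G$ gives
$$\|\mathcal L^{(j)}\|_2^2=\mathbb E\langle x,x'\rangle^j\cdot[t^j]\,\chi(t)^n,\qquad \chi(t)=\sum_{i\ge0}\big(\mathbb EH_i(y_1)\big)^2t^i .$$
Here $x'$ is an independent copy of $x$, and $[t^j]$ extracts a coefficient.

The series $\chi$ converges on $[0,1)$ by Mehler's formula. Its linear and quadratic terms vanish because $y_1$ has mean zero and variance one. Hence $\chi(t)\le1+Ct^3$ on $[0,1/2]$. For $1\le j\le n/8$, choosing $t=(j/n)^{1/3}$ gives
$$[t^j]\chi(t)^n\le(Cn/j)^{j/3}.$$
Hoeffding's inequality for sampling without replacement gives $\mathbb E|\langle x,x'\rangle|^j\le(Cj/n)^{j/2}$. It follows that
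$$\|\mathcal L^{(j)}\|_2^2\le(Cj/n)^{j/6}.$$

Let $D=\lfloor c_3n\rfloor$ for a sufficiently small constant $c_3>0$. By dominated convergence, $\sum_{j=1}^D\|\mathcal L^{(j)}\|_2^2=o(1)$. Put $p_{\le D}(z)=\sum_{j\le D}p_jz^j$. Orthogonality and Cauchy–Schwarz give
$$\sup_{|z|\le1}|p_{\le D}(z)-p(0)|=o(1). \tag{13}$$

**The remainder.** The function $p-p_{\le D}$ is bounded by $e^{o(n)}$ on $\Omega$ and vanishes to order at least $D+1$ at zero. Let $\psi$ map $\Omega$ conformally onto the unit disk, with $\psi(0)=0$. The Schwarz lemma gives
$$|p(\rho)-p_{\le D}(\rho)|\le e^{o(n)}|\psi(\rho)|^{D+1}.$$
The number $|\psi(\rho)|<1$ does not depend on $n$, so the right side tends to zero. With (13), this gives $p(\rho)-p(0)\to0$. ∎

### A.8 Proof of Theorem 3 (matching lower bound)

Choose $q$ so large that $1/2-5/\sqrt q>c$ and $q/6>3+2\log q$. Put $\rho=1-1/q$.

If the theorem fails, there is a sequence of algorithms with gap at most $c\,\delta m$ for which
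$$m\to\infty,\qquad N/m\to\infty,\qquad N\le e^m,\qquad L=o(Nm).$$

**The instance.** Take $k=\lfloor m/2\rfloor$, with $d=qk$ and $n=q^2k$ as before. Form $B=\lfloor N/(n+d)\rfloor$ blocks, each with $n$ row samples and $d$ column samples. Then $B\to\infty$.

Choose $b$ uniformly, and draw $G_1,\dots,G_B$ from $\mathbb P_\rho$ with planted block $b$. In block $b'$, the row–column interactions are $\gamma G_{b'}$, where
$$\gamma=\frac{\delta}{\sqrt n+3\sqrt d}.$$
All other interactions vanish, and every singleton has the same known value $v_0$. For the two-domain version, the column samples form one domain and all remaining samples form the other. Every linear probe of $u$ is a known affine function of $(G_1,\dots,G_B)$.

**The spectral promise.** We have $d\ge qm/3$, $B\le e^m$ and $\binom nm\le(eq^2)^m$. By (F3) and a union bound, with probability $1-o(1)$ all unplanted blocks satisfy:

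- their norm is at most $\sqrt n+2\sqrt d$;
- every submatrix with at most $m$ rows has norm at most $3\sqrt d$.

In an orthonormal basis beginning with $x$, the planted matrix has a first column of length $(1+o(1))\sqrt n$, in probability. Its other columns are independent standard Gaussians. By rotational invariance, the law of its singular values depends on the first column only through its length. Rescaling the first column of a standard Gaussian matrix therefore shows that $\|G_b\|\le\sqrt n+2\sqrt d$ with probability $1-o(1)$.

Since $x\perp\mathbf 1$, the sum $s$ of all entries of all the matrices is centered Gaussian with variance $Bnd$. For either partition,
$$\|\bar\Phi\|\le\frac{\gamma|s|}{B\sqrt{nd}}\le\gamma\sqrt d$$
with probability $1-o(1)$.

On these events, $\|\Phi\|\le\delta$ and $u\in\mathcal P(\delta)$. Each row of $\Phi$ then has $\ell_1$ norm at most $\delta\sqrt N$, so taking $v_0\ge\delta\sqrt N$ makes $u$ monotone.

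**The optimum.** With probability $1-o(1)$, the vector $y$ has $(1+o(1))k$ positive coordinates. Select the corresponding rows, keeping at most $k$, and the $k$ columns where $x$ is positive. Pad this set to size $m$ with rows from another block.

Given $w$, the selected entries of $G_b$ have a Gaussian sum, with variance at most $k^2$ and mean
$$(1-o(1))\,\rho\,k\sqrt{q^2-1}\sqrt{k(1-1/q)}\ \ge\ (1-o(1))(1-1/q)^2k\sqrt n .$$
Hence, with probability $1-o(1)$,
$$\max_{|S|=m}u(S)\ge mv_0+\Big(\frac12-\frac3{\sqrt q}\Big)\delta m. \tag{14}$$

**The output.** Since $L/B=o(n^2)$, we can choose $\Lambda=o(n^2)$ with $L/(B\Lambda)\to0$. Fix the algorithm's random coins.

Let $\mathcal E_b$ be the event that the effort on block $b$ reaches $\Lambda$, or that the output has more than $m/q$ samples in that block. This event belongs to $\mathcal F_\sigma$, because if the effort never reaches $\Lambda$, then $\sigma=L$ and the output is determined.

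The law $\mathbb P_0$ does not depend on $b$. The efforts sum to $L$, and at most $q$ blocks can contain more than $m/q$ output samples. Thus
$$\frac1B\sum_b\mathbb P_0(\mathcal E_b)\le\frac L{B\Lambda}+\frac qB\to0 .$$
By Theorem 5, $\mathcal E_b$ also has probability $o(1)$ in the planted experiment. The bound is uniform, so we may average over the coins.

Outside $\mathcal E_b$ and the exceptional events above, the planted block contributes at most $\delta m/(2q)$ to the output's interaction term. The other blocks together contribute at most $3\gamma\sqrt d\,m/2$. Therefore
$$u(\hat S)\le mv_0+\frac{2}{\sqrt q}\,\delta m. \tag{15}$$

By (14) and (15), with probability $1-o(1)$ the instance lies in $\mathcal P(\delta)$ and the algorithm loses at least $(1/2-5/\sqrt q)\delta m$. The loss is always nonnegative. Some instance in the class therefore has gap above $c\,\delta m$, a contradiction. ∎

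### A.9 Proof of Theorem 1 (remaining bounds)

Theorem 2 gives the upper bounds in part (a). Theorem 3 gives the pairwise lower bound in part (b). Three bounds remain.

**The pairwise upper bound below the threshold.** Measure $v$ and $g$. Draw uniform subsets $X_1,\dots,X_t$, and put $s_i=2\mathbf 1_{X_i}-\mathbf 1$. Two sweeps give
$$Rs_i=\nabla f(X_i)-\nabla f([N]\setminus X_i).$$
Set $\hat R=t^{-1}\sum_i(Rs_i)s_i^\top$.

For a fixed $m$-set $S$, the error $\mathbf 1_S^\top(\hat R-R)\mathbf 1_S$ is an average of independent centered variables. Each has subexponential norm $O(|R\mathbf 1_S|\,|\mathbf 1_S|)=O(\delta m)$. With $H=\log\big(2\binom Nm\big)$, Bernstein's inequality and a union bound give
$$\mathbb E\max_{|S|=m}\big|\mathbf 1_S^\top(\hat R-R)\mathbf 1_S\big|=O\Big(\delta m\big(\sqrt{H/t}+H/t\big)\Big).$$
Maximizing the utility with $\hat R$ in place of $R$ has gap at most this expectation. Thus $t=O_c(m\log(N/m))$ suffices.

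**The lower bound above the threshold.** We use the adaptive sensing argument of Arias-Castro et al. (2013). Consider additive utilities with
$$v=\Gamma(Z+ae_j),\qquad a=5\sqrt{\log N},$$
where $Z$ is a standard Gaussian vector and $\Gamma>0$ is a scale. Compare this with the null experiment $v=\Gamma Z$.

For orthonormal probes $O_1,\dots,O_L$, the relative entropy of the null transcript with respect to the planted one is $\frac{a^2}2\mathbb E_0\sum_iO_i(j)^2$. Its average over $j$ is $a^2L/(2N)$. If $L\le N/(100\log N)$, Pinsker's inequality shows that, for some $j$, the planted sample is selected with probability at most $m/N+1/4\le1/2$.

With probability $1-o(1)$, its value exceeds every other value by at least $\Gamma$. The average gap is thus at least $(1/2-o(1))\Gamma$, which exceeds $c\,\delta m$ for large $\Gamma$. Additive utilities belong to both classes.

**The exponential lower bound.** Let $S^*$ be a uniform $m$-set, and put $a=\mathbf 1_{S^*}-(m/N)\mathbf 1$. Take $g=0$ and
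$$f(S)=\frac{\delta}{2m}\big(a^\top\mathbf 1_S-\varepsilon m\big)_+^2 .$$
Then $|\nabla^2f(S)_{ij}|\le(\delta/m)|a_i||a_j|$ and $|a|^2\le m$, so $f\in\mathcal H(\delta)$.

For each fixed $S$, Hoeffding's inequality gives $\Pr(f(S)\ne0)\le e^{-2\varepsilon^2m}$. Follow the execution in which every answer is zero, and take a union bound over its $L$ queries and its output. The algorithm obtains utility zero with probability at least $1-(L+1)e^{-2\varepsilon^2m}$, whereas
$$f(S^*)=\tfrac12\delta m\,(1-m/N-\varepsilon)^2 .$$
Choosing $\varepsilon$ and $m/N$ small in terms of $1/2-c$ gives $Q_{\rm all}(c)\ge e^{m/C}$. ∎
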